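# Phase transitions in the Gaussian robust information bottleneck beyond isotropic inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust information bottleneck of Pensia, Jog, and Loh trades off the relevance of extracted features against their Fisher information. For jointly Gaussian data with isotropic inputs, it has a spectral solution in which features are successively discarded as the penalty grows. We determine how far this picture extends for the squared-error objective. In dimension $p$, the number of features is guaranteed to be monotone precisely up to input condition number $1+\Theta(\sqrt{\log\log p/\log p})$. For unrestricted covariances, we show that the solution path can simulate parametric semidefinite programs, with linear overhead in their description size. We use this to construct Gaussian data for which $\Omega(p)$ features are discarded and restored $2^{\Omega(p^2/\log p)}$ times, nearly matching an upper bound of $2^{O(p^2)}$. Both constructions carry over to the mutual information objective.

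## 1 Introduction

Much of the discussion of robustness in machine learning rests on a distinction between robust and non-robust features [2, 3]. This language suggests that features are ranked, so that a learner who demands more robustness gives them up one after another.

Pensia et al. [1] proposed a framework in which this intuition can be tested. They added a Fisher information penalty, with weight $\beta$, to the information bottleneck [4] and to a squared-error variant of it. For jointly Gaussian data, they showed that noisy linear features are optimal. When the input covariance is a multiple of the identity, they computed these features by thresholding a spectrum, and observed that features disappear successively at "critical points" of $\beta$. In the classical Gaussian bottleneck, Chechik et al. [5] had established the same behavior for *every* covariance, with at most $p$ critical points in dimension $p$. One might therefore expect isotropy to be only a convenience.

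We show that it is essential. Our first result locates the amount of anisotropy at which increasing $\beta$ can increase the number of features. The threshold tends to zero with the dimension, at the rate $\sqrt{\log\log p/\log p}$. Our second result is that the Gaussian problem is universal for parametric semidefinite programming. Our third is that the worst-case number of critical points is $2^{p^{2-o(1)}}$, far more than the number of subsets of any $p$ fixed features.

The closest lower bounds concern other regularization paths. Gärtner et al. [6] constructed exponentially long paths for support vector machines, and Mairal and Yu [7] showed that the worst Lasso path has $(3^p+1)/2$ segments. Parametric semidefinite programs have finitely many rank transitions [8], and the algebraic degree of a program of order $n$ can be $2^{\Theta(n^2)}$ [9, 10]. That degree counts complex solutions of generic programs with about $n^4$ coefficients. A Gaussian bottleneck has only $O(p^2)$ parameters and no constraints that we are free to design, which is the main difficulty in our setting.

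We borrow several ideas. Arithmetic circuits were encoded in semidefinite programs by Tarasov and Vyalyi [11]. The extraction of quadratically many scalar products from one matrix product by rescaling is due to Strassen [12], and our routing of these products is a form of the perfect shuffle [13]. The threshold analysis combines bounds on triangular truncation [14, 15] with a perturbation argument in the style of Meyers [16].

Section 2 sets up the problem. Section 3 treats nearly isotropic inputs, and Section 4 treats general covariances. Section 5 extends the constructions to mutual information, and Section 6 discusses what remains open. Longer proofs appear in the appendices.

**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_q$ for the operator, Frobenius, and Schatten norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The letters $c,C$ denote positive universal constants that may change between lines. Two positive semidefinite matrices of order $n$ are *complementary* if their product is zero, and *strictly complementary* if, in addition, their ranks sum to $n$. If complementary pairs converge to a strictly complementary pair, their ranks eventually equal those of the limit, since rank is lower semicontinuous and the two ranks sum to at most $n$. We refer to this fact as *stability of rank*.

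## 2 Problem formulation

### 2.1 Jointly Gaussian variables

Let $(X,Y)$ be jointly Gaussian, with $X\in\mathbb R^p$ and $\Sigma_x\succ0$. The MMSE formulation of the robust information bottleneck is

$$\inf_{p_{T|X}}\{\operatorname{mmse}(Y|T)+\beta\,\Phi(T|X)\},\qquad \Phi(T|X)=\mathbb E\|\nabla_x\log p_{T|X}(T|X)\|^2.\tag{1}$$

By [1, Section 4], it suffices to consider $T=HX+\xi$ with $\xi\sim\mathcal N(0,I)$, for which $\Phi(T|X)=\|H\|_F^2$. The posterior covariance $\Gamma=(\Sigma_x^{-1}+H^\top H)^{-1}$ ranges over $0\prec\Gamma\preceq\Sigma_x$, and $\operatorname{rank}H=\operatorname{rank}(\Sigma_x-\Gamma)$. Up to a constant, problem (1) is therefore

$$\min_{0\prec\Gamma\preceq\Sigma}\{\operatorname{tr}(M\Gamma)+\beta\operatorname{tr}(N\Gamma^{-1})\},\tag{2}$$

with $\Sigma=\Sigma_x$, $M=\Sigma_x^{-1}\Sigma_{xy}\Sigma_{yx}\Sigma_x^{-1}$, and $N=I$.

We call any triple with $\Sigma,N\succ0$ and $M\succeq0$ an *instance*. A linear change of coordinates applies a common congruence to $\Sigma,\Gamma,N$ and the dual congruence to $M$. Every instance thus comes from Gaussian data: choose coordinates in which $N=I$, and let $Y$ be $M^{1/2}X$ plus standard Gaussian noise. The condition number $\kappa$ of the resulting $\Sigma_x$ is the least number such that $a\Sigma\preceq N\preceq\kappa a\Sigma$ for some $a>0$.

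### 2.2 Critical points

The objective (2) is strictly convex and has compact sublevel sets. It has a unique minimizer $\Gamma_\beta$, which is continuous in $\beta>0$ and is characterized by the condition that

$$R_\beta:=\Sigma-\Gamma_\beta\quad\text{and}\quad\Omega_\beta:=\beta\Gamma_\beta^{-1}N\Gamma_\beta^{-1}-M\quad\text{are complementary.}\tag{3}$$

The *feature dimension* is $r(\beta)=\operatorname{rank}R_\beta$. It is lower semicontinuous. A *critical point* is a value of $\beta$ at which $r$ is not locally constant. We call $\beta$ *strict* if the pair (3) is strictly complementary.

When $\kappa=1$, the feature dimension is the number of eigenvalues of $\Sigma_{xy}\Sigma_{yx}$ exceeding $\beta$ [1]. Note also that *padding* an instance to $(\Sigma\oplus I,M\oplus0,N\oplus I)$ preserves both $r$ and strictness.

## 3 Nearly isotropic inputs

**Theorem 1.** *The following hold for all sufficiently large $p$.*

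*(a) If $\kappa\le1+c\sqrt{\log\log p/\log p}$, then $r$ is nonincreasing. In particular, there are at most $p$ critical points.*

*(b) Some instance with $\kappa\le1+C\sqrt{\log\log p/\log p}$ has strict values $\beta_1<\beta_2$ with $r(\beta_1)<r(\beta_2)$.*

### 3.1 The direction of a transition

Fix a value of $\beta$. After absorbing it into $N$ and changing coordinates, we may assume that

$$\beta=1,\quad \Gamma_\beta=I,\quad R_\beta=R\oplus0,\quad\Omega_\beta=0\oplus\Omega,\quad N=\begin{pmatrix}A&F\\F^\top&B\end{pmatrix},\tag{4}$$

where $R\succ0$ and $\Omega\succeq0$. Conversely, such data define an instance through $\Sigma=I+(R\oplus0)$ and $M=N-(0\oplus\Omega)$, provided $M\succeq0$. Consider the following linear system in a symmetric matrix $P$ and a rectangular matrix $Z$:

$$\begin{aligned}AP+PA+FZ^\top+ZF^\top&=A,\\ AZ+ZB+PF+R^{-1}Z\Omega&=F.\end{aligned}\tag{5}$$

The next lemma is proved in Appendix A.1.

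**Lemma 1.** *System (5) has a unique solution. Let $E=B-F^\top Z-Z^\top F$.*

*(a) If $E$ is positive definite on $\ker\Omega$, then $r(\beta)=r(1)$ for all $\beta>1$ close to $1$.*

*(b) If $\ker\Omega$ is spanned by a vector $v$ with $v^\top Ev<0$, then all $\beta\ne1$ close to $1$ are strict, with $r(\beta)=r(1)$ for $\beta<1$ and $r(\beta)=r(1)+1$ for $\beta>1$.*

**Example 1.** Take $p=3$, $R=1$, and

$$N=\begin{pmatrix}1&4&1/5\\4&17&0\\1/5&0&1\end{pmatrix},\qquad\Omega=\epsilon\begin{pmatrix}9&-3\\-3&1\end{pmatrix}.$$

As $\epsilon\to0$, we have $P\to-\frac{184}{41}$, $Z\to(\frac{50}{41},\frac{45}{82})$, and $E\to\frac1{41}\left(\begin{smallmatrix}297&-100\\-100&32\end{smallmatrix}\right)$. For $v=(1,3)^\top$, this gives $v^\top Ev\to-\frac{15}{41}$. Thus, for small $\epsilon>0$, raising the penalty through $\beta=1$ *adds* a second feature.

### 3.2 Locating the threshold

The following two lemmas are proved in Appendices A.2 and A.3. Both exploit the same mechanism: when $R$ and $\Omega$ have widely spread eigenvalues, the term $R^{-1}Z\Omega$ forces $Z$ to be nearly triangular. The norm of $Z$ can then grow like $p^{\Theta(\delta^2)}$, where $\delta=\kappa-1$.

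**Lemma 2.** *In the setting (4), suppose $\Sigma\preceq N\preceq(1+\delta)\Sigma$ with $0<\delta\le c$. Then every unit vector $v\in\ker\Omega$ satisfies*

$$v^\top Ev\ge1-C\delta\,p^{C\delta^2}.$$

**Lemma 3.** *For all large $n$, some instance of dimension $2n^3+1$ satisfies the hypothesis of Lemma 1(b) and*

$$\|N-I\|+\|\Sigma-I\|\le C\sqrt{\log\log n/\log n}.$$

*Proof of Theorem 1.* For (a), let $\delta=c\sqrt{\log\log p/\log p}$. Then $\delta p^{C\delta^2}=c\sqrt{\log\log p}\,(\log p)^{Cc^2-1/2}$, which tends to zero if $c$ is small. Multiplying $M$ and $N$ by a common scalar does not change the solution, so Lemmas 2 and 1(a) apply at every $\beta$. For any $\beta_0$, the set $\{\beta\ge\beta_0:r(\beta)\le r(\beta_0)\}$ is closed and contains a right neighborhood of each of its points. Hence it equals $[\beta_0,\infty)$.

For (b), apply Lemmas 3 and 1(b) with the largest $n$ such that $2n^3+1\le p$, and pad. ∎

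## 4 General covariance

**Theorem 2.** *Every instance of dimension $p$ has at most $2^{Cp^2}$ critical points. For all large $p$, there exist an instance, integers $r_0$ and $k\ge cp$, and strict values $\beta_0<\dots<\beta_J$ with $J\ge2^{cp^2/\log p}$, such that*

$$r(\beta_i)=\begin{cases}r_0,&i\text{ even},\\r_0+k,&i\text{ odd}.\end{cases}$$

*In particular, this instance has at least $J/2$ critical points.*

We first show how to simulate semidefinite programs, and then construct a program to simulate.

### 4.1 Universality

Let $\mathbb B$ be the space of symmetric matrices with a fixed block-diagonal structure, let $\mathcal V\subseteq\mathbb B$ be a subspace, and let $\Psi,\Lambda^0\in\mathbb B$. Consider the parametric program

$$\min\{\langle\Psi,\Lambda\rangle:\ \Lambda\succeq0,\ \Lambda\in\Lambda^0+\mathcal V,\ \Lambda_{11}=t\}.\tag{6}$$

An *optimal pair* consists of a feasible $\Lambda$ and a complementary $S\in\mathbb B$ such that $S-\Psi$ is orthogonal to $\{Z\in\mathcal V:Z_{11}=0\}$. We call $t$ *regular* if there is exactly one optimal pair $(\Lambda(t),S(t))$, and it is strictly complementary.

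A *description* of $\mathcal V$ is a system of matrix equations of the form $\sum_jU_jZ_jW_j^\top=0$ that is solvable exactly when $\Lambda\in\mathcal V$. Here $U_j,W_j$ are constant, and each $Z_j$ is either a diagonal block of $\Lambda$ or an auxiliary unknown matrix. The *size* of the description is the sum of the heights and widths of all blocks, auxiliary unknowns, and terms $U_jZ_jW_j^\top$.

Any $m\ge1$ scalar constraints on a matrix of order $n$ have a description of size $O(mn)$. However, a matrix equation with a bounded number of terms can impose $n^2$ scalar constraints at cost only $O(n)$.

**Theorem 3.** *Suppose $\mathcal V$ has a description of size $s$. Fix finitely many regular values of $t$, and let $\epsilon>0$. There exist an instance of dimension at most $Cs$, a matrix $L$, an integer $r_0$, and $\eta>0$ such that, for each of these values, $\beta=1+\eta t$ is strict and*

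$$r(\beta)=r_0+\operatorname{rank}S(t),\qquad\|L^\top R_\beta L-S(t)\|\le\epsilon.$$

Since $R_\beta=\operatorname{Cov}(\mathbb E[X|T])$, the optimal features encode the dual solution of the program together with its exact rank.

The proof passes through the following intermediate problem. Let $V_1,\dots,V_d$ be matrices with $n'$ columns, with $V_d$ invertible, and put $A_i=V_i^\top V_i$. Given a symmetric matrix $Q$ and $a>0$, we seek a complementary pair $(\Lambda',S')$ with

$$S'=Q-taA_1+\sum_{i=1}^dA_i\Lambda'A_i.\tag{7}$$

This is the optimality condition for a strongly convex quadratic on the positive semidefinite cone. Its solution is therefore unique, and varies continuously with the quadratic. Theorem 3 follows by combining the next two lemmas, proved in Appendices B.1 and B.2.

**Lemma 4.** *Under the hypotheses of Theorem 3, there is a problem (7), whose matrices $V_i$ have $O(s)$ rows in total, with the following property. At each given $t$, its solution is strictly complementary, $\operatorname{rank}S'(t)=\operatorname{rank}S(t)$, and $\|S'(t)-(S(t)\oplus0)\|\le\epsilon$.*

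**Lemma 5.** *Suppose the solution of (7) is strictly complementary at finitely many given values of $t$. Let $p$ be the total number of rows of the $V_i$, and let $\epsilon>0$. There exist an instance of dimension $p$, a matrix $L$, and $\eta>0$ such that each $\beta=1+\eta t$ is strict, $r(\beta)=p-n'+\operatorname{rank}S'(t)$, and $\|L^\top R_\beta L-S'(t)\|\le\epsilon$.*

### 4.2 Counting critical points

The next lemma supplies a program that performs about $m^2$ successive squarings. Listing its scalar constraints separately would give a description of size at least $m^2$, and only $2^{\Omega(p)}$ critical points. The content of the lemma is that a nearly linear size suffices. The proof is in Appendix B.3.

**Lemma 6.** *For all $m\ge2$ and $k\ge1$, there is a program (6) with a description of size $O(m\sqrt{\log m}+k)$ and regular values $t_0<\dots<t_J$, where $J=2^{m^2-1}$, such that $\operatorname{rank}S(t_i)-\operatorname{rank}S(t_0)$ equals $0$ for even $i$ and $k$ for odd $i$.*

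*Proof of Theorem 2.* Apply Lemma 6 with $m=\lfloor cp/\sqrt{\log p}\rfloor$ and $k=\lceil cp\rceil$ for a small $c$. Theorem 3 and padding then give the lower bound.

For the upper bound, fix $0\le j\le p$. By (3), the set $\{\beta>0:r(\beta)\le j\}$ is the projection of the real algebraic set

$$\beta y^2=1,\quad \Sigma-UU^\top=WW^\top,\quad GWW^\top=I,\quad\beta GNG=M+VV^\top,\quad U^\top V=0,$$

where $y\in\mathbb R$, $U\in\mathbb R^{p\times j}$, and $G,V,W\in\mathbb R^{p\times p}$. A subset of $\mathbb R^n$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{n-1}$ connected components [17]. The projection is thus a union of $2^{O(p^2)}$ intervals. Every critical point is an endpoint of such an interval for some $j$. ∎

**Remark 1.** Theorem 2 rules out a thresholding formula of the kind available for isotropic inputs. Suppose $r(\beta)$ is the number of positive eigenvalues of a symmetric matrix of order $n$ whose entries are polynomials of degree at most $d$ in $\beta$. The coefficients may depend arbitrarily on the covariances. Critical points are then roots of a largest minor that is not identically zero, so the worst case requires $nd\ge2^{\Omega(p^2/\log p)}$.

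## 5 Information bottleneck formulation

Pensia et al. [1] also study the objective

$$-I(T;Y)+\gamma I(T;X)+\beta\,\Phi(T|X),\tag{8}$$

and propose $\gamma=0$ as a formulation in its own right.

**Corollary 1.** *The feature dimensions exhibited in Theorems 1(b) and 2 also occur for objective (8), in the same order and with the same input covariance. This holds for $\gamma=0$ and for all sufficiently small $\gamma>0$, depending on the instance.*

*Proof.* Let $Y$ be $(2\epsilon M)^{1/2}X$ plus standard Gaussian noise. Use the penalty weight $\epsilon\beta$, and let $0\le\gamma\le\epsilon^2$. After dividing by $\epsilon$ and dropping constants, objective (8) becomes

$$\frac1{2\epsilon}\log\det(I+2\epsilon M\Gamma)-\frac\gamma{2\epsilon}\log\det\Gamma+\beta\operatorname{tr}(N\Gamma^{-1}).$$

As $\epsilon\to0$, this function and its gradient converge locally uniformly to those of (2). The last term keeps its minimizers away from singular matrices. Hence all minimizers $\Gamma$ converge to $\Gamma_\beta$, and the gradients at these minimizers converge to $\Omega_\beta$. Each such gradient is complementary to $\Sigma-\Gamma$, so stability of rank applies at each of the finitely many strict values. ∎

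**Remark 2.** Theorem 2 of the October 2019 version of [1] states a closed form for general $\Sigma_x$ when $\gamma=0$ and $\beta$ is small. For scalar $Y$, it gives $T=h^\top X+\xi$ with $h$ parallel to $w=\Sigma_x^{-1}\Sigma_{xy}$. However, stationarity in $h\ne0$ requires $(\Sigma_x^{-1}+\|h\|^2I)h$ to be parallel to $w$. For scalar $Y$, that formula can therefore be optimal only when $w$ is an eigenvector of $\Sigma_x$. We do not use it.

## 6 Discussion

Gaussian optimality reduces the robust information bottleneck to a convex program, but the spectral structure of the isotropic solution does not extend with it. Monotonicity of the feature dimension survives only a vanishing amount of anisotropy, and in general the number of critical points nearly attains the bound imposed by real algebraic geometry.

Our lower bounds concern exact solutions in the worst case. The transitions we construct lie in a short interval of $\beta$, and the features that enter and leave are weak, so they do not obstruct approximate optimization. We have not closed the factor of $\log p$ in the exponent of Theorem 2, and we have proved Theorem 1(a) only for the MMSE objective. The number of critical points at a fixed condition number, or at a fixed $\gamma>0$, also remains open.

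## A Proofs for Section 3

### A.1 Proof of Lemma 1

Put $\Delta=\left(\begin{smallmatrix}P&Z\\Z^\top&0\end{smallmatrix}\right)$. Pairing the left sides of (5) with $P$ and $2Z$, respectively, and adding gives

$$2\operatorname{tr}(\Delta N\Delta)+2\operatorname{tr}(Z^\top R^{-1}Z\Omega)\ge2\lambda_{\min}(N)\|\Delta\|_F^2.\tag{9}$$

Hence the system is invertible.

Consider symmetric pairs near $(R\oplus0,0\oplus\Omega)$ whose product is zero and whose first member has rank $r(1)$. These are exactly the pairs

$$\begin{pmatrix}I\\K^\top\end{pmatrix}\tilde R\begin{pmatrix}I&K\end{pmatrix},\qquad\begin{pmatrix}-K\\I\end{pmatrix}\tilde\Omega\begin{pmatrix}-K^\top&I\end{pmatrix},$$

with $(\tilde R,K,\tilde\Omega)$ near $(R,0,\Omega)$. Substitute them for $R_\beta$ and $\Omega_\beta$ in the equations of (3), and differentiate at $\beta=1$. The derivative of $\Gamma$ is $\Delta$, where $P=-d\tilde R/d\beta$ and $Z=-R\,dK/d\beta$. We obtain

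$$N-N\Delta-\Delta N=\begin{pmatrix}0&R^{-1}Z\Omega\\\Omega Z^\top R^{-1}&d\tilde\Omega/d\beta\end{pmatrix}.$$

This is system (5), together with $d\tilde\Omega/d\beta=E$. The implicit function theorem therefore gives a locally unique branch, along which

$$\tilde\Omega(\beta)=\Omega+(\beta-1)E+O((\beta-1)^2).$$

By (3), the branch is optimal whenever $\tilde\Omega(\beta)\succeq0$.

Taking a Schur complement shows that $\tilde\Omega(\beta)\succ0$ for $\beta$ slightly above $1$ in case (a), and for $\beta$ slightly below $1$ in case (b). In case (b) with $\beta$ slightly above $1$, we have $v^\top\tilde\Omega(\beta)v<0$, so the optimal pair is not on the branch. Continuity and local uniqueness then force $r(\beta)\ge r(1)+1$. Since also $\operatorname{rank}\Omega_\beta\ge p-r(1)-1$, both inequalities are equalities. ∎

### A.2 Proof of Lemma 2

We use Macaev's theorem [14, Chapter III]: for $2\le q<\infty$, triangular truncation has norm at most $Cq$ with respect to $\|\cdot\|_q$, in every dimension. Consequently, for any $x_i,y_j\ge0$, entrywise multiplication by

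$$\frac1{1+x_iy_j}=\int_0^\infty\mathbf 1\{x_iy_j<s\}\frac{ds}{(1+s)^2}\tag{10}$$

has norm at most $Cq$ (cf. [15]). Indeed, after sorting, each indicator is a submatrix of a triangular pattern.

Let $D=I+R$, $A_1=A-D$, and $B_1=B-I$. The hypothesis gives $A_1,B_1\succeq0$ and

$$\|D^{-1/2}A_1D^{-1/2}\|,\ \|D^{-1/2}F\|,\ \|B_1\|\le\delta.$$

Moreover, $M\succeq0$ implies $\Omega\preceq B\preceq2I$. Define the norms $|Z|=\|D^{1/2}Z\|_q$ and $|W|'=\|D^{-1/2}W\|_q$.

**Eliminating $P$.** Write $P=I/2-P'$, so that $AP'+P'A=FZ^\top+ZF^\top$. Set $F_1=A^{-1/2}F$ and $G=A^{1/2}ZF_1^\top$. Substitution into this Lyapunov equation verifies that

$$A^{-1/2}P'A^{1/2}=A^{-1}G+\int_0^\infty e^{-sA}(G^\top-G)e^{-sA}\,ds.$$

Since $I\preceq D\preceq A\preceq2D$ and $\|F_1\|\le\delta$, it follows that

$$|P'F|'\le4\delta^2|Z|.\tag{11}$$

**The main operator.** Define

$$\mathcal TZ=(A+I)Z(I+B_1/2)+R^{-1}Z\Omega,\qquad\mathcal T_0Z=(2I+R)Z+R^{-1}Z\Omega.$$

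The second equation of (5) becomes

$$\mathcal TZ=\tfrac12F+P'F+\tfrac12A_1ZB_1+\tfrac12RZB_1.\tag{12}$$

Substitute $Y=(A+I)^{1/2}Z(I+B_1/2)^{1/2}$. The equation $\mathcal TZ=W$ then takes the form

$$Y+UYV=(A+I)^{-1/2}W(I+B_1/2)^{-1/2},\qquad U,V\succeq0.$$

Diagonalizing $U$ and $V$ and applying (10) yields $|\mathcal T^{-1}W|\le Cq|W|'$.

The last term of (12) needs a better bound. In eigenbases of $R$ and $\Omega$, with eigenvalues $\lambda$ and $\omega$, the map $W\mapsto\mathcal T_0^{-1}(RW)$ multiplies entries by

$$\frac{\lambda^2}{\lambda^2+2\lambda+\omega}=\frac\lambda{\lambda+2}-\int_0^\infty\Big(\frac{\lambda}{\lambda+2}e^{-s(\lambda^2+2\lambda)}\Big)\big(\omega e^{-s\omega}\big)\,ds.$$

The two factors in the integrand act by left and right multiplication, with norms at most $\min(1,1/s)$ and $\min(2,1/s)$. They commute with left multiplication by $D^{1/2}$, so $|\mathcal T_0^{-1}(RW)|\le4|W|$.

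We also have $|(\mathcal T-\mathcal T_0)W|'\le C\delta|W|$. The identity $\mathcal T^{-1}=\mathcal T_0^{-1}-\mathcal T^{-1}(\mathcal T-\mathcal T_0)\mathcal T_0^{-1}$ now gives

$$|\mathcal T^{-1}(RW)|\le C(1+q\delta)|W|.$$

**Conclusion.** Applying these bounds to (12), with $|F|'\le\delta p^{1/q}$, we find

$$|Z|\le Cq\delta p^{1/q}+C(q\delta^2+\delta)|Z|.$$

Take $q=c/\delta^2$, with $c$ small enough to absorb the last term. For small $\delta$, we have $q\ge2$ and obtain $|Z|\le C\delta^{-1}p^{C\delta^2}$.

Finally, for a unit vector $v\in\ker\Omega$, equation (5) gives $(A+I)Zv=\frac12Fv+P'Fv-ZB_1v$. Using (11) and $\|F^\top(A+I)^{-1}D^{1/2}\|\le\delta$, we get

$$|v^\top F^\top Zv|\le\delta\big(\tfrac\delta2+4\delta^2|Z|+\delta|Z|\big)\le C\delta p^{C\delta^2}.$$

Since $B\succeq I$, the lemma follows. ∎

### A.3 Proof of Lemma 3

Let $m=n^3$, $\alpha=\log\log n/\log n$, and $\delta=2\sqrt{\pi\alpha}$. We first construct data with $A=B=I_m$ and $\|F\|\le\delta$ for which $Z$ is large, and then append one coordinate.

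**Reduction to a triangular equation.** Take

$$R=\operatorname{diag}(\epsilon^{2(m+1-i)})_{i\le m},\qquad\Omega=\operatorname{diag}(\epsilon^{2(m+1-j)-1})_{j\le m}.$$

Eliminating $P$ from (5) gives

$$\big[4Z-(FZ^\top+ZF^\top)F-F\big]_{ij}+2\epsilon^{2(i-j)-1}Z_{ij}=0.$$

Pairing with $Z$ shows that $Z$ stays bounded as $\epsilon\to0$, and that $Z_{ij}\to0$ for $i\le j$. Hence $Z$ converges to the strictly lower triangular solution $Z_*$ of

$$\big[4Z_*-(FZ_*^\top+Z_*F^\top)F-F\big]_{ij}=0\qquad(i>j).\tag{13}$$

The linear operator in (13) has an inverse of norm at most $1/(4-2\delta^2)$ with respect to $\|\cdot\|_F$.

**A solution on the circle.** The function $g(\zeta)=(\frac{1+\zeta}{1-\zeta})^\alpha$ belongs to the Hardy space $H^2$, and $g(0)=1$. Its boundary value at $e^{i\theta}$, for $0<|\theta|<\pi$, is $xe^{\pm i\phi}$. Here $x=|\cot(\theta/2)|^\alpha$, $\phi=\pi\alpha/2$, and $\pm$ is the sign of $\theta$. Put

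$$\tau=\cos(\pi/4-\phi),\qquad\mu=\frac{\sin(\pi/4-\phi)}\tau,\qquad a=\frac{4\sin2\phi}\tau,$$

so that $4(g-\mu\bar g)=axe^{\pm i\pi/4}$. Define $s\in[0,\sqrt{a/(2\tau)})$ by

$$x=\frac{s-\sqrt2s^2}{a-2\tau s^2}.$$

For small $\alpha$, the right side increases from $0$ to $\infty$ on this interval. Thus $s$ is an increasing function of $x$, and $s\le\delta$.

Let $z=g-1$, $f=se^{\pm i\pi/4}$, and $w=f\bar z+z\bar f=2\tau sx-\sqrt2s$. Then $s(1+w)=ax$, and therefore

$$4z-wf-f=4\mu\bar g-4.\tag{14}$$

The right side has no Fourier coefficients of positive index.

**Finite sections.** Write $T(b)=(\hat b_{i-j})_{i,j\le m}$, and take $F=T(f)$. All our symbols satisfy $b(-\theta)=\overline{b(\theta)}$, so their matrices are real and $T(b)^\top=T(\bar b)$. We have $\|F\|\le\delta$, and $T(z)$ is strictly lower triangular.

The difference $T(b)T(f)-T(bf)$ consists of the terms whose intermediate index lies outside $\{1,\dots,m\}$. Consequently,

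$$\|T(b)T(f)-T(bf)\|_F^2\le\|f\|_\infty^2\sum_j\min(|j|,m)|\hat b_j|^2,\tag{15}$$

and the same holds with $\bar f$ in place of $f$.

For $b\in\{z,w\}$ and $0<t\le1$, we have $\int_{|\theta|<t}|b|\le Ct^{3/4}$. On $t\le|\theta|\le\pi$, the supremum and total variation of $b$ are at most $Ct^{-1/4}$, by the monotonicity of $x$ and $s$. Taking $t=1/|j|$ gives $|\hat b_j|\le C|j|^{-3/4}$, so (15) is at most $C\sqrt m$.

By (14), the matrix $T(z)$ therefore satisfies (13) up to a residual of Frobenius norm at most $Cm^{1/4}$. It follows that $\|Z_*-T(z)\|_F\le Cn^{3/4}$.

Split $\{1,\dots,m\}$ into $n^2$ intervals of length $n$. Their normalized indicator vectors are orthonormal, so one of them, say $u$, satisfies $|u^\top(Z_*-T(z))u|\le C$. The number $u^\top T(z)u$ is the $n$th Fejér mean of $\operatorname{Re}z=x\cos\phi-1$ at $\theta=0$. The Fejér kernel is nonnegative and has mass at least $c$ on $|\theta|\le1/n$, where $x\ge n^\alpha$. Hence

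$$\|Z_*\|\ge cn^\alpha-C=c\log n-C.$$

For large $n$, this exceeds $3/\delta^2$. Fix $\epsilon\le\delta$ so small that the solution $(P_0,Z_0)$ of (5) satisfies $\sigma:=\|Z_0\|\ge2/\delta^2$.

**The additional coordinate.** Choose unit vectors with $Z_0y_2=\sigma y_1$, and replace $F,B,\Omega$ by

$$\begin{pmatrix}F&\delta y_1\end{pmatrix},\qquad\begin{pmatrix}I&-\delta y_2\\-\delta y_2^\top&1\end{pmatrix},\qquad\Omega\oplus0.$$

Then $\|N-I\|\le3\delta$, $\|\Sigma-I\|\le\delta$, and $M\succeq0$. Write the new solution of (5) as $P$ and $(Z\ \ h)$, where $h$ is the new column.

The pair $(P,Z)$ solves the old system with its right side perturbed by $O(\delta\|h\|)$ in Frobenius norm. By (9), it differs from $(P_0,Z_0)$ by $O(\delta\|h\|)$. The equation for the new column is

$$2h=\delta Zy_2+\delta(I-P)y_1.$$

Since $\|P_0\|\le\frac12+\delta\sigma$, we obtain $2h=\delta\sigma(y_1+O(\delta))$. The kernel of $\Omega\oplus0$ is spanned by the last coordinate vector $v$, and

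$$v^\top Ev=1-2\delta y_1^\top h=1-\delta^2\sigma(1+O(\delta))<0.\qquad∎$$

## B Proofs for Section 4

### B.1 Proof of Lemma 4

**Step 1: Writing the constraints as a sum of squares.** We construct an enlarged block-diagonal space $\mathbb B'$ of order $n'=O(s)$, with elements $\Xi=\Lambda\oplus\Theta$, and a form $\mathcal Q(\Xi)=\sum_V\|V\Xi V^\top\|_F^2$ defined on all symmetric matrices of that order. The matrices $V$ will have $O(s)$ rows in total, and:

1. $\Lambda\in\mathcal V$ if and only if $\mathcal Q(\Lambda\oplus\Theta)=0$ for some $\Theta$;
2. $\nabla\mathcal Q$ maps $\mathbb B'$ into $\mathbb B'$.

First, make each auxiliary unknown the off-diagonal corner of a new symmetric block. Each equation then reads $\sum_{j=1}^kU_j\Xi W_j^\top=0$, where $U_j$ and $W_j$ are supported on the columns of a single block. With $u_j=\binom{U_j}{W_j}$ and $u_{k+j}=\binom{U_j}{-W_j}$, this is equivalent to

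$$\sum_{j\le k}u_j\Xi u_j^\top=\sum_{j>k}u_j\Xi u_j^\top.\tag{16}$$

Let $l$ be the height of the $u_j$, and add a further block $\Theta_0$ of order $kl$ for this equation. Choose an orthonormal basis $o_1,\dots,o_k$ of $\mathbb R^k$ with no zero coordinates, and put $g_j=e_j^\top\otimes I_l$ and $g_{k+j}=o_j^\top\otimes I_l$.

We claim that $(g_j\Theta_0g_j^\top)_{j\le2k}$ ranges over exactly the tuples of symmetric matrices whose two halves have equal sums. Indeed, a tuple $(Y_j)$ is orthogonal to this range if and only if $\sum_jg_j^\top Y_jg_j=0$. Multiplying by $g_i$ on the left and $g_{k+j}^\top$ on the right gives $\langle e_i,o_j\rangle(Y_i+Y_{k+j})=0$ for all $i,j\le k$. Thus the tuple has the form $(Y,\dots,Y,-Y,\dots,-Y)$. Every tuple of this form is orthogonal to the range, which proves the claim.

Extend each $g_j$ by zero outside the new block, and include both $u_j+g_j$ and $u_j-g_j$ among the matrices $V$. For $\Xi\in\mathbb B'$, both give

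$$V\Xi V^\top=Y_j:=u_j\Xi u_j^\top+g_j\Xi g_j^\top.$$

By the claim, $\Theta_0$ can be chosen to make all the $Y_j$ vanish exactly when (16) holds. The two signs together contribute $4(u_j^\top Y_ju_j+g_j^\top Y_jg_j)\in\mathbb B'$ to the gradient. This establishes both properties.

**Step 2: Penalization.** Write the equations $V(\Xi-(\Lambda^0\oplus0))V^\top=0$ and $\Xi_{11}=t$ as $\mathcal A\Xi=b$. For $\rho>0$, let $\Xi_\rho=\Lambda_\rho\oplus\Theta_\rho$ minimize

$$f(\Xi)=\langle\Psi\oplus0,\Xi\rangle+\frac1{2\rho}\|\mathcal A\Xi-b\|_F^2+\frac\rho2\|\Xi\|_F^2$$

over $\mathbb B'$, subject only to $\Lambda\succeq0$. With the adjoint taken in $\mathbb B'$, the optimality conditions are

$$\mathcal A\Xi_\rho-b=\rho y_\rho,\qquad(\Psi\oplus0)+\mathcal A^*y_\rho+\rho\Xi_\rho=S_\rho\oplus0,\tag{17}$$

where $\Lambda_\rho$ and $S_\rho$ are complementary. By property 1 and the identity $\operatorname{range}\mathcal A^*=(\ker\mathcal A)^\perp$, the pairs $(\Lambda,S)$ occurring in solutions of (17) at $\rho=0$ are exactly the optimal pairs of (6).

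Fix one solution at $\rho=0$, and put $w_\rho=(\Xi_\rho,y_\rho)$. Subtracting the two systems gives

$$\rho\langle w_\rho,w_\rho-w_0\rangle=\langle S_\rho-S_0,\Lambda_\rho-\Lambda_0\rangle\le0.$$

Hence $w_\rho$ is bounded, and its cluster points as $\rho\to0$ solve (17) at $\rho=0$. Regularity implies that $(\Lambda_\rho,S_\rho)\to(\Lambda(t),S(t))$. Fix $\rho$ so small that, at every given $t$, the ranks agree with those of the limit and $\|S_\rho-S(t)\|\le\epsilon$.

**Step 3: Shifting the auxiliary blocks.** By property 2, the gradient of $f$ at $\Xi_\rho$, taken among all symmetric matrices, is $S':=S_\rho\oplus0$. Choose $\lambda$ such that $\Theta_\rho+\lambda I\succ0$ at every given $t$. Then $\Lambda':=\Lambda_\rho\oplus(\Theta_\rho+\lambda I)$ is strictly complementary to $S'$.

Expressed in terms of $\Lambda'$, the gradient has the form (7), with $Q$ independent of $t$ and $a=\rho^{-1/2}$. The matrices in (7) are $V_1=\rho^{-1/4}e_1^\top$, the matrices $\rho^{-1/4}V$ from Step 1, and $V_d=\rho^{1/4}I$. ∎

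### B.2 Proof of Lemma 5

For $\theta>0$, let $\nu_i=2a^2\theta^{i-1}$. Let $K$ be the $p\times n'$ matrix obtained by stacking the matrices $(2\nu_i)^{1/4}V_i$, and let $N=\bigoplus_i\nu_iI$ have the corresponding blocks. If $\Delta$ solves

$$N\Delta+\Delta N=tN-K\Lambda K^\top,\tag{18}$$

then a blockwise calculation gives

$$S:=Q-K^\top\Delta K=Q-ta\sum_i\theta^{(i-1)/2}A_i+\sum_{i,j}\frac{2\sqrt{\nu_i\nu_j}}{\nu_i+\nu_j}A_i\Lambda A_j.\tag{19}$$

As $\theta\to0$, this relation converges to (7), and its linear part in $\Lambda$ is self-adjoint. We may therefore fix $\theta$ so small that (19) has a unique complementary solution at each given $t$, with the ranks of $(\Lambda'(t),S'(t))$ and with $\|S-S'(t)\|\le\epsilon/2$.

Let $K^+=(K^\top K)^{-1}K^\top$ and $\Pi=I-KK^+$. For small $\eta>0$, define the instance by

$$M=N,\qquad\Sigma=I+\Pi+\eta(K^+)^\top QK^+,$$

and let $\beta=1+\eta t$. The unconstrained minimizer of (2) is $\sqrt\beta I$, and the Hessian is uniformly positive definite near $I$. For a fixed large $\lambda$, the point $(1-\lambda\eta)I$ is feasible and has objective value within $O(\eta^2)$ of the unconstrained minimum. By convexity, $\Gamma_\beta=I+\eta\Delta_\eta$ with $\Delta_\eta$ bounded.

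Pass to any subsequence $\eta\to0$ along which $\Delta_\eta\to\Delta$. We have

$$R_\beta=\Pi+\eta\big((K^+)^\top QK^+-\Delta_\eta\big),\qquad\Omega_\beta/\eta\to\Omega':=tN-N\Delta-\Delta N\succeq0.$$

Dividing $R_\beta\Omega_\beta=0$ by $\eta$ and taking the limit gives $\Pi\Omega'=0$. Thus $\Omega'=K\Lambda K^\top$ for some $\Lambda\succeq0$, and (18) holds. Next, $K^\top R_\beta K/\eta\to S=Q-K^\top\Delta K$, so $S\succeq0$. Dividing $K^\top R_\beta\Omega_\beta=0$ by $\eta^2$ gives $S\Lambda K^\top=0$, and hence $S\Lambda=0$. Therefore $(\Lambda,S)$ is the complementary solution of (19), whichever subsequence was chosen.

Let the columns of $K_\perp$ be an orthonormal basis of the range of $\Pi$. The congruence by $(K/\sqrt\eta\ \ K_\perp)$ carries $R_\beta$ to a matrix converging to $S\oplus I$. For small $\eta$, it follows that

$$\operatorname{rank}R_\beta\ge p-n'+\operatorname{rank}S,\qquad\operatorname{rank}\Omega_\beta\ge\operatorname{rank}\Lambda.$$

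The right sides sum to $p$, so both inequalities are equalities. Take $L=K/\sqrt\eta$. ∎

### B.3 Proof of Lemma 6

**The program.** Let $L=m^2$, and number the pairs $(j,d)\in\{1,\dots,m\}^2$ by $\ell=(d-1)m+j$. Let $n=2^h-1$ be the least number of this form with $n\ge3m$. For $b\in\mathbb R^L$, define an $m\times n$ matrix $B(b)$, with columns indexed modulo $n$, by

$$B(b)_{j,j-d}=B(b)_{j,j+d}=b_\ell,$$

and set all other entries to zero. The column indices used here lie in $[1-m,2m]$, and distinct integers in this range are distinct modulo $n$. For a symmetric matrix $G$ of order $n$, put $\pi_\ell(G)=G_{j-d,j+d}$.

For a small $\epsilon>0$, we minimize $\operatorname{tr}G+\sum_iw_i$ over

$$\Lambda=(\tau)\oplus\begin{pmatrix}I_m&B(b)\\B(b)^\top&G\end{pmatrix}\oplus\bigoplus_{i=1}^k\left[(u_i)\oplus\begin{pmatrix}1&z_i\\z_i&w_i\end{pmatrix}\right]\succeq0,$$

subject to $\tau=t$ and

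$$b_1=\epsilon^2(\tau-3),\qquad b_{\ell+1}=\pi_\ell(G)-2\epsilon^{2^{\ell+1}}\ \ (\ell<L),\qquad z_i=u_i-b_L.\tag{20}$$

We use the values $t_i=3-2\cos(i\pi/J)$ for $0\le i\le J=2^{L-1}$.

**A feasible point.** We seek a solution with $G=B^\top B$ and $b_\ell=\epsilon^{2^\ell}x_\ell$. We have

$$\pi_\ell(B^\top B)=b_\ell^2+\sum_{j'\ne j}B_{j',j-d}B_{j',j+d}.$$

In each term of the sum, one of the two column indices is at distance $d+|j-j'|>d$ from $j'$. That factor is either zero or $b_{\ell'}$ with $\ell'>\ell$, and the other factor contributes a further positive power of $\epsilon$. Thus (20) becomes

$$x_1=t-3,\qquad x_{\ell+1}=x_\ell^2-2+\epsilon P_\ell(x,\epsilon),$$

for polynomials $P_\ell$. At $\epsilon=0$ and $t=t_i$, the double-angle formula gives $x_L=2(-1)^i$, and the Jacobian of the system is unit triangular. By the implicit function theorem, for all small $\epsilon$ there is a solution at each $t_i$ with $b=O(\epsilon^2)$ and $\operatorname{sign}b_L=(-1)^i$.

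In each of the $k$ final summands, set $u=\max(b_L,0)$, $z=\max(-b_L,0)$, and $w=z^2$. This defines a feasible $\Lambda$.

**Regularity and rank.** The matrices $S\in\mathbb B$ with $S\Lambda=0$ are exactly

$$S=(0)\oplus\begin{pmatrix}BWB^\top&-BW\\-WB^\top&W\end{pmatrix}\oplus\bigoplus_{i=1}^k\left[(s_i)\oplus\omega_i\begin{pmatrix}z^2&-z\\-z&1\end{pmatrix}\right],$$

with $W$ symmetric and $s_iu=0$. The feasible directions with $\tau$ fixed are parametrized freely by $\dot G,\dot u_i,\dot w_i$, with $\dot b=(0,\pi_1(\dot G),\dots,\pi_{L-1}(\dot G))$. Orthogonality of $S-\Psi$ to these directions means that $\omega_i=1$, $s_i=2z$, and

$$\langle W-I,\dot G\rangle=2\langle BW,B(\dot b)\rangle-2kz\dot b_L\qquad\text{for all symmetric }\dot G.$$

Since $B$ and $z$ tend to zero with $\epsilon$, this linear system has a unique solution for small $\epsilon$, and $W\to I$. Also $zu=0$. Hence $(\Lambda,S)$ is an optimal pair, with

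$$\operatorname{rank}S=n+k+k\mathbf 1\{b_L<0\},\qquad\operatorname{rank}\Lambda=1+m+k+k\mathbf 1\{b_L>0\}.$$

These ranks sum to the order $1+m+n+3k$, so the pair is strictly complementary.

Any optimal pair $(\tilde\Lambda,\tilde S)$ satisfies $\langle S-\tilde S,\Lambda-\tilde\Lambda\rangle=0$, and hence $\tilde S\Lambda=S\tilde\Lambda=0$. The first identity forces $\tilde S=S$, by the calculation above. The second forces the range of each nonscalar block of $\tilde\Lambda$ into that of the corresponding block of $\Lambda$. The upper left corners are fixed identity matrices, so these blocks agree. The constraints then determine the scalar blocks. Thus each $t_i$ is regular.

**The size of the description.** The subspace $\mathcal V$ is defined by dropping the constant terms in the form of $\Lambda$ and in (20). We describe it using two operations on matrices.

The first operation advances each entry of a $g\times g$ array by one position in column-major order, and puts zero in the first position. If $D$ is the lower shift matrix, it is

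$$\operatorname{Next}(Y)=DY+e_1e_g^\top YD^\top.$$

The second is the *shear* of an $n\times n$ matrix, which moves entry $(i,j)$ to position $(i,j+i)$, modulo $n$. We claim that the relation "$Z'$ is the shear of $Z$" has a description of size $O(n\sqrt h)$.

Write $i\in\{0,\dots,n-1\}$ with $h$ binary digits, and let $\operatorname{top}(i)$ be the leading digit. Doubling modulo $2^h-1$ rotates these digits. By Horner's rule, the $h$th iterate of the bijection

$$(i,j)\mapsto(2i,\ 2j+\operatorname{top}(i))$$

is therefore the shear. On matrices, this bijection acts as $\mathcal F(Z)=U_0ZW_0+U_1ZW_1$. Here $U_a$ keeps the rows with leading digit $a$ and doubles their indices, while $W_a$ moves column $j$ to column $2j+a$.

Let $g=\lceil\sqrt{h+1}\rceil$, and introduce one auxiliary matrix $\mathbf Z$, viewed as a $g\times g$ array of $n\times n$ blocks. Impose the equation

$$\mathbf Z=(e_1\otimes I)Z(e_1^\top\otimes I)+\sum_{a=0}^1\Big[(D\otimes U_a)\mathbf Z(I\otimes W_a)+(e_1e_g^\top\otimes U_a)\mathbf Z(D^\top\otimes W_a)\Big].$$

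It says that the first block is $Z$, and that each later block in column-major order is $\mathcal F$ applied to its predecessor. One more equation identifies $Z'$ with block number $h+1$. The total size is $O(gn)$, which proves the claim. The same equations describe the inverse shear, and their transposes describe the column shear $(i,j)\mapsto(i+j,j)$.

Now apply an inverse shear, a column permutation, and a column shear to $G$. The $(j,d)$ entry of the result is successively

$$G_{j,j+d},\qquad G_{j,j+2d},\qquad G_{j-d,j+d}.$$

Restricting to $1\le j,d\le m$ gives the array $Y'$ of the values $\pi_\ell(G)$. If $Y$ is the array of the values $b_\ell$, the homogeneous constraints on $b$ are

$$Y=\operatorname{Next}(Y')+\epsilon^2e_1\tau e_1^\top.$$

To obtain $B(b)$, copy column $d$ of $Y$ into columns $\pm d$ of an otherwise zero $n\times n$ matrix, apply a shear, and keep rows $1,\dots,m$.

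Altogether, we have used three shears, a bounded number of further unknowns and terms of size $O(m)$, and $O(k)$ scalar equations for the final summands. The size is $O(m\sqrt{\log m}+k)$, as required. ∎
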